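# Lower Bounds for Greedy Triangulation and for Learning Chordal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Chordal representations of graphical models are usually built greedily, by eliminating a node of minimum degree or minimum fill, or by splitting along a smallest separator. We prove that all these methods can return an almost complete graph on inputs of bounded treewidth. For every $\varepsilon>0$ there are arbitrarily large $n$-node graphs of bounded degree and bounded treewidth on which every greedy run creates a clique of $(1-\varepsilon)n$ nodes. The result holds for all ways of breaking ties. It survives any constant relaxation of the greedy choice, any bounded look-ahead, and any later removal of redundant edges. As a consequence, the algorithm of de Campos and Huete for learning minimal chordal I-maps can need $2^{(1-\varepsilon)n}$ independence tests on models for which polynomially many tests of bounded order give an optimal I-map. We also exhibit one dynamic Bayesian network, with 99 variables per time slice, on which minimum degree and minimum fill always create a clique containing more than a tenth of all the variables.

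## 1 INTRODUCTION

Exact inference in a graphical model runs on a chordal supergraph of the model, at a cost exponential in the size of the largest clique (Lauritzen and Spiegelhalter 1988). In practice this supergraph is found greedily. The minimum degree and minimum fill rules come from sparse Gaussian elimination (Tinney and Walker 1967) and are standard for Bayesian networks (Kjærulff 1990). They are often run many times with random choices (Kask et al. 2011), and redundant edges are deleted afterwards (Dahlhaus 1997, Blair et al. 2001).

De Campos and Huete (1997) used a greedy principle to learn the chordal graph directly from independence tests. Their algorithm finds a smallest separating set, makes it complete, and continues in the pieces. The same idea underlies the minimum separating vertex set heuristic for treewidth (Koster 1999, Bodlaender and Koster 2010). De Campos and Huete proved that their output is an inclusion-minimal chordal I-map. This leaves open the question on which the usefulness of all these methods depends: if the model has a chordal I-map with small cliques, must the greedy one have small cliques too? For the learning algorithm, the answer also governs the order and the number of the tests.

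Two earlier constructions bear on this question, both for minimum degree. Berman and Schnitger (1990) gave a way of breaking ties on the torus that produces fill of order $n^{\log_3 4}$, against an optimum of order $n\log n$. Cummings et al. (2021), in proving a lower bound on running time, built graphs with $O(N\log N)$ nodes on which minimum degree must turn $N$ prescribed nodes into a clique. They join pairs of groups of nodes by paths that are cheap to eliminate, and we use this idea too. Their construction adds new paths at each of $\log N$ scales, so that its degrees grow. We know of no earlier result excluding a bound on the greedy cliques in terms of the treewidth alone, and of no comparable lower bound for minimum fill or minimum separators.

We show that there is no such bound, and that the trivial bound $n$ is essentially the best possible. In our graphs a bounded number of connected sets supply the cheapest nodes at every scale. Each greedy step merges pieces of one such set, and the small separators of the original graph are gradually destroyed. Since every run is bad, randomization and restarts do not help. The difficulty lies in greediness itself, because for bounded treewidth a 2-approximation can be computed in linear time (Korhonen 2021).

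Section 2 defines a class of greedy procedures containing all the rules above. Section 3 treats minimum degree and minimum fill on an explicit dynamic network. Section 4 proves the general lower bound and applies it to learning. Section 5 discusses the limits of the results.

## 2 PRELIMINARIES

Let $G$ be an undirected graph on a set $U$ of $n$ nodes. For $W\subseteq U$, $N(W)$ is the set of nodes outside $W$ with a neighbor in $W$, and $N[W]=W\cup N(W)$. A set $S$ is a *minimal separator* if $N(W)=S$ for at least two components $W$ of $G-S$. The *fill* of a node is the number of non-adjacent pairs of its neighbors. The *external degree* of $v$ is the number of its neighbors $u$ with $N[u]\neq N[v]$ (Liu 1985).

A *triangulation* of $G$ is a chordal supergraph on $U$. If a dependency model is isomorphic to $G$, meaning that $I(x,y|S)$ holds exactly when $S$ separates $x$ from $y$, then its chordal I-maps are the triangulations of $G$. The *treewidth* of $G$ is the least $k$ such that some triangulation has no clique of more than $k+1$ nodes. Equivalently, one can assign a subtree of some tree to each node, so that adjacent nodes get intersecting subtrees and no point of the tree lies in more than $k+1$ subtrees.

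For $R\subseteq U$, the *marginal graph* $G_R$ has node set $R$. Two nodes are adjacent in it when $G$ has a path between them with no inner node in $R$. It is the graph left by eliminating $U\setminus R$ in any order. Thus $(G_R)_{R'}=G_{R'}$ for $R'\subseteq R$. Also, a set $S\subseteq R$ separates two nodes of $R$ in $G_R$ if and only if it does so in $G$.

### 2.1 GREEDY PROCEDURES

Figure 1 gives a scheme that covers both elimination and splitting. We call the sets it handles *bags*.

```
Open = {U}.  Closed = ∅.
While Open is not empty, take a bag R out of Open and do {
   /* neighborhoods are taken in G_R */
   If G_R is complete, put R in Closed.
   Else do one of the following:
      Eliminate: choose v in R;
                 put N[v] in Closed and R \ {v} in Open.
      Split:     choose a minimal separator S of G_R;
                 put N[W] in Open for each component W of G_R - S. }
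Output the graph H that joins any two nodes sharing a closed bag.
```

Figure 1: General Triangulation Scheme

The output $H$ is a triangulation of $G$. This follows by induction on $|R|$, since the triangulations of the new bags are glued along complete sets.

**Definition 1** *Let $\lambda\ge1$ be an integer. For a bag $R$, let $\delta$ be the $\lambda$-th smallest degree in $G_R$, counting repetitions (the largest degree if $|R|<\lambda$). A step on $R$ is $\lambda$-greedy if it does one of the following:*

- *it eliminates a node of external degree at most $\lambda\delta$;*
- *it eliminates a node of fill at most $\lambda\delta^2$;*
- *it splits along a minimal separator of size at most $\lambda\delta$.*

*A run is $\lambda$-greedy if all its steps are.*

Minimum degree, minimum external degree and minimum fill are 1-greedy. So is splitting along a smallest separator, because in a graph that is not complete the neighbors of a node of minimum degree form a separator. A rule is $\lambda$-greedy if it picks a choice within a factor $\lambda$ of the best for one of these scores, or any of the $\lambda$ best nodes. The rule may change from step to step.

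Look-ahead is included as well. Let $\delta_r$ be the $r$-th smallest degree. While the $r$ nodes of smallest degree are eliminated, their neighborhoods stay inside a set of at most $r\delta_r$ nodes. Hence the first step of a sequence of $r$ eliminations that minimizes the largest degree, or the total fill, is $r^2$-greedy.

### 2.2 ASSEMBLIES

Both of our constructions have the following form.

**Definition 2** *Let $J$ be a 3-connected graph, whose nodes are called types and whose edges are called rows. A graph $G$ is a $J$-assembly if its nodes are partitioned into sets $X_p$, one for each type and all of the same size $M\geq 1$, and connected sets $Z_e$, one for each row, with $N(Z_e)=X_p\cup X_q$ for $e=pq$.*

The nodes of $X=\bigcup_p X_p$ are *inputs*, and the other nodes are *joints*. We write $U_e=Z_e\cup X_p\cup X_q$. The next proposition rests on the argument of Dirac (1961) that minimal separators of chordal graphs are complete.

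**Proposition 1** *Let $H'$ be a triangulation of a $J$-assembly, and let $J'$ be a spanning subgraph of $J$ of minimum degree at least $d\ge1$. Suppose that, for each row $e$ of $J'$, no edge of $H'$ joins $Z_e$ to $U\setminus U_e$. Then $H'$ has a clique of at least $(d+1)M$ nodes.*

**Proof.** Let $e=pq$ be a row of $J'$ and let $Y=U\setminus U_e$. For each type $r\notin\{p,q\}$, the set $X_r\cup\bigcup_{f\ni r}Z_f$ is connected. These sets have union $Y$, and $J-\{p,q\}$ is connected, so $Y$ is connected. Every node of $X_p\cup X_q$ has a neighbor in $Y$ and a neighbor in $Z_e$.

Suppose that two nodes of $X_p\cup X_q$ are not adjacent in $H'$. A shortest path of $H'$ between them through $Z_e$, together with a shortest one through $Y$, is then a chordless cycle of length at least four. So $X_p\cup X_q$ is complete in $H'$.

The chordal graph induced by $H'$ on $X$ therefore has minimum degree at least $(d+1)M-1$. Every chordal graph has a node whose neighbors form a complete set, and the result follows. □

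## 3 MINIMUM DEGREE AND MINIMUM FILL ON A DYNAMIC NETWORK

Let $J$ be the complete bipartite graph $K_{9,9}$, which has 18 types and 81 rows. Consider a dynamic Bayesian network with slices $t=1,\dots,T$, where $T\ge2$. Slice $t$ has an input $x_{p,t}$ for each type and a joint $z_{e,t}$ for each row. Inputs have no parents. For $e=pq$, the parents of $z_{e,t}$ are $x_{p,t}$, $x_{q,t}$ and, if $t>1$, $z_{e,t-1}$.

Let $D_T$ be the moral graph, in which each node forms a complete set with its parents. It is a $J$-assembly with $M=T$ and $n=99T$. List the nodes slice by slice, in the same order within each slice and with the inputs first. Adjacent nodes are then at most 99 positions apart. So $D_T$ has bandwidth, and hence treewidth, at most 99.

Both rules begin by eliminating the nodes $z_{e,T}$, which are the only nodes of degree 3 and the only nodes of fill 0. We start the analysis after these steps.

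As long as only joints are eliminated, the remaining joints of a row $e=pq$ cut the time axis into intervals, with $z_{e,t}$ cutting between $t$ and $t+1$. The inputs of types $p$ and $q$ in one interval, together with the joints that bound it, form a complete set, which we call a *brick*. The marginal graph is the union of the bricks.

Define the *weight* of a brick as its number of nodes minus one. The initial weights are 2 and 3. Eliminating the joint between neighboring bricks of weights $A$ and $B$ merges them into a brick of weight $A+B-1$. This joint satisfies

$$\text{degree}=A+B,\qquad AB/2\le \text{fill}\le AB. \tag{1}$$

Indeed, two of its neighbors on opposite sides can be adjacent only if they are inputs of the same type, and there are at most $AB/2$ such pairs.

The key fact is that a light brick cannot survive next to a much heavier one.

**Proposition 2** *As long as only joints have been eliminated, the weights of neighboring bricks in a row differ by a factor of at most 3 under minimum degree, and at most 8 under minimum fill.*

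**Proof.** Put $\gamma=1$ for minimum degree and $\gamma=2$ for minimum fill, so that the claimed factor is $\gamma^2+2\gamma$. Comparing the two joints of a brick by means of (1), we obtain:

(∗) If a brick merges with a neighbor of weight $C$ while its other neighbor has weight $C'$, then $C\le\gamma C'$.

We use induction on the number of steps. Fix a current brick $\beta$ of weight $a$, and follow its neighbor on one side from the moment at which $\beta$ appeared.

1.- At that moment the neighbor has weight at most $(\gamma^2+\gamma)a$. This is clear if the neighbor is an initial brick. Otherwise it was formed earlier than $\beta$, from weights $b_1,b_2$, and $\beta$ was formed from weights $a_1,a_2$ with $a_1+a_2=a+1$. When the neighbor was formed, the joint whose elimination later produced $\beta$ was available, between bricks of weights at most $a_1$ and $a_2$.

For minimum degree this gives $b_1+b_2-1\le a$. For minimum fill it gives $b_1b_2\le2a_1a_2\le(a+1)^2/2$. By induction $b_1$ and $b_2$ differ by a factor of at most 8, so $(b_1+b_2)^2\le\frac{81}{8}b_1b_2$. Hence $b_1+b_2\le\frac94(a+1)\le6a$.

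2.- While $\beta$ exists, its neighbor grows only by absorbing bricks on the far side. By (∗), each of these has weight at most $\gamma a$. Suppose that the neighbor absorbs a brick when its own weight exceeds $\gamma^2a$. By (∗) applied to the absorbed brick, the next brick in the row, if any, has weight greater than $\gamma a$. Weights never decrease, so the neighbor absorbs nothing more while $\beta$ exists.

Consequently the neighbor has weight at most $(\gamma^2+\gamma)a$ before any absorption, and at most $(\gamma^2+2\gamma)a$ at all times. □

**Theorem 1** *Let $H$ be obtained from $D_T$ by minimum degree or by minimum fill, with ties broken in any way. Then every triangulation of $D_T$ contained in $H$ has a clique of at least $10T>n/10$ nodes.*

**Proof.** Suppose that only joints have been eliminated and that some joint remains. Let $a$ be the least weight of a brick. A brick covering a whole row has weight $2T-1$, which exceeds the weight of any brick that does not. So a lightest brick has a neighbor. By (1) and Proposition 2, some joint has degree at most $4a$ under the first rule, and some joint has fill at most $8a^2$ under the second.

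An input of type $p$ lies in nine bricks, one for each row at $p$. Remove the inputs of type $p$ from these bricks. The nine remaining sets are disjoint, and each has more than $a/2$ nodes. There are no edges between them, because $J$ has no triangles. The input therefore has degree greater than $9a/2$ and fill greater than $\binom92a^2/4=9a^2$.

Thus the next node eliminated is a joint, and by induction all joints are eliminated before any input. In $H$, the nodes of $Z_e$ then have neighbors only in $U_e$. Proposition 1 applies with $J'=J$ and $d=9$. □

In the language of sparse matrices, $D_T$ is a periodic band pattern whose Cholesky factor has $O(n)$ nonzeros in the natural order. Every minimum degree or minimum fill order gives $\Omega(n^2)$ nonzeros.

## 4 GREEDY PROCEDURES ON GRAPHS OF BOUNDED TREEWIDTH

The previous example is not sufficient for the general result, for two reasons. First, the greedy choice wins only by a small factor. Second, if ties are broken in the same way in all rows, the joints at one time form a small separator, which a splitting procedure would find.

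We remove the first weakness by arranging the joints of a row in a hierarchy, in which a joint is very expensive until its turn comes. We remove the second by adding bridges, so that the pieces of different rows overlap at every scale.

### 4.1 THE CONSTRUCTION

Fix integers $g\ge200$ and $h\ge1$. Consider the tree of all *words* of length at most $h$ over $\{0,\dots,g-1\}$. The *height* of a word is $h$ minus its length, and words of height 0 are *leaves*. A word is *below* $u$ if it has $u$ as a prefix, equality being allowed.

- The *port* $\rho(u)$ of a word $u$ is the leaf formed by the first $h$ letters of $u\,2\,0\,0\cdots$.
- The *attachments* of a word of height 1 are its $g$ children. The attachments of a word of greater height are the ports of its $g^2$ grandchildren.
- For each non-leaf word $w$ and each letter $b<g-1$, a *bridge* of colour $b\bmod2$ joins the leaves $\rho(wb)$ and $\rho(w(b+1))$.

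Two distinct words of the same height are *linked* in colour $c$ if a bridge of that colour has one end below each. The connected components of this relation are the *clusters* of that height and colour.

**Proposition 3**

*(a) A word $v$ has at most one proper prefix whose port is below $v$, and at most three proper prefixes with an attachment below $v$.*

*(b) Every cluster has at most four words.*

*(c) The links of both colours together connect all the words of a given height.*

**Proof.** (a) If $u$ is a proper prefix of $v$ and $\rho(u)$ is below $v$, then $v=u\,2\,0\cdots0$, possibly with no zeros. This determines $u$. A proper prefix with an attachment below $v$ is the parent of $v$, the grandparent of $v$, or the grandparent of this $u$.

(b) Fix a colour and a height $i$. A link comes from a bridge between the ports of two siblings of height at least $i$. Call the link *short* if that height is $i$, and *long* otherwise. Each word has at most one short link. By (a), it has at most one long link, and only if its last letter is 0 or 2. The last letters of the ends of a short link have opposite parity, so at most one of these ends has a long link. A cluster therefore contains at most one long link and at most four words.

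(c) The words of height $i$ below a word $w$ are connected, by induction on the height of $w$, since bridges join the subtrees of consecutive children of $w$. □

The types of $J$ are the $g^2$ pairs $(\alpha,\beta)\in\{1,\dots,g\}^2$. Types with the same $\alpha$ form a *class*, and two types are joined by a row when their classes differ. A row has colour 0 if its ends have the same $\beta$, and colour 1 otherwise. There are $g^3(g-1)/2$ rows, and each type meets at least $g-1$ rows of each colour.

The graph $G=G(g,h)$ is defined as follows.

- For each type $p$ and each leaf $t$ there are $g^2$ inputs in $X_p$, which *sit at* $t$.
- For each row $e$ and each non-leaf word $w$ there is a joint $(e,w)\in Z_e$, which sits at every attachment of $w$. Its height is that of $w$.
- For each row $e$ and each cluster $Q$ of leaves in the colour of $e$, the nodes of $U_e$ sitting at some leaf of $Q$ form a complete set $K(e,Q)$. There are no other edges.

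Let $u$ be a non-leaf word. The joints $(e,w)$ with $w$ below $u$ form a connected set, and one of them sits at each leaf below $u$. This follows by induction, since $u$ has an attachment below each of its children. In particular, $G$ is a $J$-assembly with $M=g^{h+2}$. It has $g^{h+4}$ inputs and $g^3(g^h-1)/2$ joints, so

$$n\ \ge\ |X|=g^{h+4}\ \ge\ \Big(1-\frac1{2g}\Big)n. \tag{2}$$

**Proposition 4** *$G(g,h)$ has maximum degree at most $20g^4$ and treewidth less than $11g^5$.*

**Proof.** By Proposition 3(a), at most $g^4+3g^4/2=5g^4/2$ nodes sit at a leaf. The neighbors of an input sit in the two clusters of its leaf, so there are at most $20g^4$ of them. A joint lies in at most $g^2$ sets $K(e,Q)$, each of size at most $4(2g^2+3)$. This proves the degree bound.

For a cluster $Q$ of leaves, let $T_Q$ be the smallest subtree of the word tree containing $Q$. Assign to each node the union of the $T_Q$ over all clusters $Q$, of either colour, in which it sits. For a joint $(e,w)$, add the paths from $w$ to its attachments. Each node receives a subtree, and adjacent nodes receive intersecting subtrees.

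Fix a word $v$. By Proposition 3(a), the added paths contain $v$ for at most four words $w$, and hence for at most $2g^4$ joints.

If $v$ is a leaf, it lies in two of the trees $T_Q$. Otherwise, $v\in T_Q$ only if $v$ is on the tree path between the ends of a bridge of $Q$. There are $g-1$ bridges between ports of children of $v$. Any other bridge whose path contains $v$ belongs to a prefix $u$ of $v$ with $\rho(u)$ below $v$. There are at most two such $u$, counting $v$ itself, and each has at most two bridges. So $v$ lies in at most $g+3$ trees $T_Q$.

The number of nodes whose subtree contains $v$ is thus at most $2g^4+(g+3)\cdot4\cdot\frac52g^4\le11g^5$. □

We need the following description of the marginal graphs.

**Proposition 5** *Let $X\subseteq R\subseteq U$. Say that a word $u$ is cleared in row $e$ if $R$ contains no joint $(e,w)$ with $w$ below $u$.*

*(a) If $u$ is cleared in row $e$, the nodes of $U_e\cap R$ that sit below $u$ form a complete set in $G_R$. If two such words are linked in the colour of $e$, the union of their two sets is complete.*

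*(b) Suppose that all joints outside $R$ have height at most $j$. Then for every edge of $G_R$ there are a row $e$ and a cluster of height $j$, in the colour of $e$, such that both ends belong to $U_e$ and sit below that cluster.*

**Proof.** (a) Two nodes of $U_e$ are adjacent in $G$ if they sit at the same leaf, or at the two ends of a bridge in the colour of $e$. This settles the case of leaves. If $u$ is not a leaf, the removed joints $(e,w)$ with $w$ below $u$ form a connected set with a member at every leaf below $u$. This set provides the required paths. For two linked words, the two connected sets are adjacent across the bridge.

(b) The edge comes from a path of $G$ whose inner nodes are removed joints. Each edge of this path lies in some $K(e,Q)$, and $Q$ lies below a single cluster of height $j$ of the same colour. Each inner node belongs to a single row and sits below a single word of height $j$. So the row and the cluster do not change along the path. □

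### 4.2 THE LOWER BOUND

Let $\lambda\le g/200$, and let $R$ contain at least $\lambda$ joints. The *stage* of $R$ is the least $j$ such that $R$ contains at least $\lambda$ joints of height at most $j$. At stage $j$, the inputs and the joints of height greater than $j$ are called *protected*. We say that $R$ is *regular* if it contains all the protected nodes.

**Proposition 6** *Let $R$ be regular of stage $j$, and put $a=g^{j+1}$. In $G_R$:*

*(a) the $\lambda$-th smallest degree is at most $9ga$;*

*(b) if $|S|<g^2a/2$, all protected nodes outside $S$ lie in one component of $G_R-S$;*

*(c) every protected node has external degree at least $g^2a/2$;*

*(d) every protected node has fill greater than $0.49\,g^3a^2$.*

**Proof.** Call a joint of $R$ *late* if its height is less than $j$, and call its row late as well. There are fewer than $\lambda$ late joints. For a type $p$ and a word $u$ of height $j-1$, let the *block* $B(p,u)$ consist of the $a$ inputs of type $p$ that sit below $u$.

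(a) Consider a joint of $R$ of height at most $j$, in row $e$. By Proposition 5(b), its neighbors belong to $U_e$ and sit below one cluster of height $j$. By Proposition 3, they include at most $8ga$ inputs, at most 16 joints of height at least $j$, and fewer than $\lambda$ late joints. The total is at most $9ga$, and $R$ has at least $\lambda$ such joints.

(b) Proposition 5(a) gives two kinds of adjacency between blocks.

1. If $pq$ is a row that is not late, then $B(p,u)\cup B(q,u)$ is complete.
2. If $u$ and $u'$ are linked, then $B(p,u)\cup B(p,u')$ is complete for every $p$, because $p$ meets a row of each colour that is not late.

Fewer than $g^2/2$ blocks are contained in $S$. Any two types have at least $g^2-2g-\lambda>g^2/2$ common neighbors through rows that are not late. By 1, the inputs outside $S$ that sit below a fixed $u$ therefore lie in one component.

If $u$ and $u'$ are linked, then for some one of the $g^2$ types neither $B(p,u)$ nor $B(p,u')$ is contained in $S$. By 2 and Proposition 3(c), all inputs outside $S$ lie in one component.

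Now let $z=(e,w)$ be a protected joint, and let $p$ be an end of $e$. The grandchildren of $w$ have height at least $j-1$, so $z$ sits below $g^2$ distinct words of height $j-1$. At least $g^2-\lambda$ of these are cleared in row $e$. By Proposition 5(a),

$$z\text{ is adjacent to all of }B(p,u)\text{ for at least }g^2-\lambda\text{ words }u. \tag{3}$$

Hence $z$ is adjacent to an input outside $S$.

(c) Let $v$ be protected, and let $S$ be the set of its neighbors $u$ with $N[u]\ne N[v]$. The component of $v$ in $G_R-S$ is contained in $N[v]$. If $|S|<g^2a/2$, then (b) gives $X\subseteq N[v]$. This is impossible by Proposition 5(b): a joint is adjacent to inputs of only two types, and inputs of distinct types in the same class are never adjacent.

(d) Let $v\in B(p,u)$. At least $g-\lambda$ classes have all their types joined to $p$ by rows that are not late. Each of these classes contributes $g$ mutually non-adjacent blocks to the neighborhood of $v$. The fill of $v$ is therefore at least

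$$(g-\lambda)\binom g2a^2\ \ge\ \tfrac12(0.995)^2g^3a^2\ >\ 0.49\,g^3a^2.$$

For a protected joint, consider the blocks in (3). By Propositions 5(b) and 3(b), the inputs adjacent to a given block sit below at most 8 words of height $j$, and hence below at most $8g$ words of height $j-1$. So the fill is at least $\frac12(g^2-\lambda)(g^2-\lambda-8g)a^2>g^3a^2$. □

**Theorem 2** *Let $\lambda\ge1$, $g\ge200\lambda$ and $h\ge1$. The graph $G=G(g,h)$ has $n\ge g^{h+4}$ nodes, maximum degree at most $20g^4$ and treewidth less than $11g^5$. If $H$ is the output of any $\lambda$-greedy run on $G$, then every triangulation of $G$ contained in $H$, including $H$ itself, has a clique of more than $(1-2/g)n$ nodes.*

**Proof.** The claims about $G$ are (2) and Proposition 4. For the last claim we follow one bag through the run, starting with $U$, which is regular of stage 1.

Let the current bag $R$ be regular of stage $j$. It contains non-adjacent inputs, so the run performs a step on it. By Proposition 6(a), the limits in Definition 1 satisfy

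$$\lambda\delta\le0.045\,g^2a,\qquad \lambda\delta^2\le0.405\,g^3a^2.$$

1.- Suppose that the step eliminates $v$. By Proposition 6(c) and (d), $v$ is an unprotected joint. The closed bag $N[v]$ is contained in $U_e$, where $e$ is the row of $v$. We follow the bag $R\setminus\{v\}$.

2.- Suppose that the step splits along $S$. By Proposition 6(b), one component $W$ contains all the protected nodes outside $S$. There are such nodes, since $|S|<g^2a\le|X|$. Applying Proposition 6(b) again to $N(W)\subseteq S$ shows that $N[W]$ contains all the protected nodes. We follow the bag $N[W]$. Any other component $W'$ consists of joints. Joints of different rows are not adjacent, so $N[W']\subseteq U_e$ for some row $e$.

In both cases the bag that we follow keeps all the protected nodes, and every other new bag lies inside some $U_e$. The stage cannot decrease. So the bag stays regular until it contains fewer than $\lambda$ joints, and at that moment it still contains $X$.

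Let $J'$ consist of the rows that have no joint in the bag at that moment. If $e$ is such a row, every closed bag meeting $Z_e$ descends from a bag inside some $U_f$, and necessarily $f=e$. Hence $H$ has no edge between $Z_e$ and $U\setminus U_e$.

The graph $J'$ has minimum degree at least $g(g-1)-\lambda$. By Proposition 1 and (2), every triangulation contained in $H$ has a clique of size at least

$$(g^2-g-\lambda)g^{h+2}\ \ge\ \Big(1-\frac{1.005}{g}\Big)\Big(1-\frac1{2g}\Big)n\ >\ \Big(1-\frac2g\Big)n.\qquad\square$$

For fixed $\lambda$ and $g$, the treewidth stays bounded as $h$ grows. The worst-case approximation ratio of every $\lambda$-greedy procedure is therefore $\Theta(n)$, both for the largest clique and for the number of edges.

The parameter $\lambda$ may also grow with $n$. Fixing a large $h$ and letting $g$ increase shows that procedures with $\lambda=n^{o(1)}$ have ratio at least $n^{1-\eta}$ infinitely often, for every $\eta>0$.

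On a connected graph of treewidth $k$, an optimal elimination order is itself $k$-greedy. So the least $\lambda$ that permits cliques of bounded size on all such graphs lies between $\Omega(k^{1/5})$ and $k$.

### 4.3 LEARNING CHORDAL I-MAPS

The algorithm of de Campos and Huete (1997, Figures 3 and 4) maintains a list of bags and considers the orders $i=0,1,2,\dots$ in turn. In a bag $R$ it tests the statements $I(x,y|S)$ with $x,y\in R$, $S\subseteq R\setminus\{x,y\}$ and $|S|=i$. It skips the pairs $x,y$ that lie in an earlier separator or in a finished bag. When a test succeeds, $R$ is replaced by the sets $W\cup S$, for the components $W$ of $G_R-S$. The order is raised when no current bag can be split, and a bag is finished once it has at most $i+1$ nodes.

On a model isomorphic to $G$, this is a 1-greedy run of Figure 1. To see this, use induction on the number of splits. The skipped pairs are adjacent in $G_R$, because each earlier separator is complete in the marginal graphs of the bags it produced. A separator of $G_R$ of size less than $i$ would then already have been found, in $R$ or in a bag from which $R$ descends. So finished bags have complete marginal graphs, and each split uses a smallest separator $S$ of $G_R$. For such an $S$, every component has $N[W]=W\cup S$.

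**Theorem 3** *For every $\varepsilon>0$ there is a $k$ with the following property. For arbitrarily large $n$ there is a dependency model on $n$ variables, isomorphic to a graph of maximum degree and treewidth at most $k$, on which every run of the algorithm of de Campos and Huete*

1. *returns a chordal I-map with a clique of at least $(1-\varepsilon)n$ variables,*
2. *performs a test of order at least $(1-\varepsilon)n$, and*
3. *performs at least $2^{(1-\varepsilon)n}$ tests.*

**Proof.** Take $G(g,h)$ with $g\ge\max(200,2/\varepsilon)$ and $h$ large. The first claim is Theorem 2 with $\lambda=1$.

For $\lambda=1$, the proof of that theorem shows that $X$ itself occurs as a bag. By Proposition 6(a), it is created by a split of order at most $9g^{h+2}$, which is less than $|X|/4$.

By Proposition 5, two nodes of $G_X$ are non-adjacent exactly when they have distinct types in the same class. Such a pair has $(1-1/g)|X|$ common neighbors. So $X$ is eventually split, but not before the order reaches $(1-1/g)|X|\ge(1-2/g)n$. This proves the second claim.

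On the way, the algorithm passes through the order $i=\lfloor(|X|-2)/2\rfloor$. For a non-adjacent pair it then tries, without success, every conditioning set of that size in $X$. This takes

$$\binom{|X|-2}{i}\ \ge\ \frac{2^{|X|-2}}{|X|}$$

tests. By (2), this is at least $2^{(1-\varepsilon)n}$ when $h$ is large. □

These costs are not intrinsic to the models. For every model isomorphic to a graph of treewidth $k$, a tree decomposition of optimal width can be learned with at most $n^{k+2}$ tests of order at most $k$ (Korhonen et al. 2024, Theorem 5.2). Theorem 3 is consistent with the minimality proved by de Campos and Huete. It shows that committing to the independences of lowest order can force later tests of almost the highest possible order.

## 5 CONCLUDING REMARKS

Greedy elimination and greedy splitting admit no bound on their cliques in terms of treewidth, even for graphs of bounded degree. Better tie-breaking, restarts, bounded look-ahead and the removal of redundant edges do not change this. Within the scheme of Figure 1, a procedure with such a bound must sometimes take a step that is more expensive than the cheapest ones by a factor polynomial in the treewidth.

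These are worst-case results, and the constants in Theorem 2 are very large. Theorem 1 has moderate constants, but covers only exact minimum degree and minimum fill. We do not know the smallest treewidth at which these rules can produce unbounded cliques, or whether cliques of linear size can be forced on planar graphs. Definition 1 also leaves out scores that divide the cost of a step by the number of nodes it removes, such as the mean fill of Rothberg and Eisenstat (1998). It remains open whether a rule of that kind has a guarantee in terms of treewidth.
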